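# A Short Convergence Proof for Distributed Economic Dispatch via Saddle Point Dynamics and Consensus Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short proof is given of the two convergence theorems of Bai, Ye, Sun, and Hu for their distributed economic dispatch algorithm. As in their work, the costs are strictly convex quadratics, the communication graph is undirected and connected, and a gain parameter is small. A linear correction of the price variable turns it into an exact integrator of the power mismatch, after which one dissipation inequality yields both theorems. Without capacity limits, convergence is global and exponential. With capacity limits, assuming that the problem is feasible and that some generator is strictly within its limits at the optimum, every trajectory with positive initial multipliers converges to the optimum. The gain bound is independent of the initial state, so the conclusion is stronger than the practical stability originally stated.**

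***Index Terms*—Economic dispatch, saddle point dynamics, consensus algorithms, passivity, forwarding.**

## I. Introduction

Economic dispatch divides a given demand among generators at the least total cost. In the saddle point approach, each generator responds to a price, and the price integrates the mismatch between demand and supply. A network without a coordinator must estimate both the mismatch and the price. The analysis must then show that the lag of these estimates does not destroy convergence.

Several continuous-time algorithms address this problem. In [1], Bai, Ye, Sun, and Hu combine saddle point dynamics with the average consensus estimator of [2] and a leader-following protocol. They handle capacity limits by the multiplicative multiplier dynamics of [3], [4]. In [5], a mismatch estimator is coupled to a nonsmooth gradient flow, and convergence is proved by a refined invariance principle. In [6], projections and proportional-integral consensus are used.

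Dissipativity has been applied to related algorithms. In [7], multiplicative multiplier dynamics are shown to be passive and are interconnected with passive primal and consensus dynamics. In [8], a primal-dual algorithm is split into a dissipative linear system and a static gradient feedback. The algorithms in [5]–[8] differ from that of [1], in which the price integrator lies in series between two consensus filters.

The analysis in [1] separates two time scales. Its Theorem 1 states exponential convergence without capacity limits. Its Theorem 2, the main result, states semiglobal practical stability with the limits. The estimators are compared with a quasi-steady state that moves with the generations and the price. This requires a reduced system, a boundary-layer system, and estimates of their coupling, which in the constrained case are made on compact sets and leave a residual error.

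In this paper, both theorems are proved under their original assumptions without separating time scales. A linear function of the estimator state is added to the price so that the sum integrates the true mismatch exactly. The prices seen by the generators then differ from this corrected price by a small multiple of the output of a stable linear filter. The filter is driven by the generation error alone, so the curvature of the costs absorbs its effect.

The correction is an instance of the forwarding change of coordinates of Mazenc and Praly [9]; see [10] for its use in integral control. Summing the estimator equations to isolate the mismatch also appears in [5]. The multipliers are handled by the classical logarithmic function of Volterra, as in [1] and [11], and the passivity calculation for them is that of [7, Lemma 3] after a change of variable. The contribution here is the use of forwarding to show that, for small gain, the whole linear part of the algorithm in [1] is passive.

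Section II collects notation and two textbook facts. Section III states the problem, and Section IV gives the algorithms and theorems. Section V examines the restrictions in the theorems, and Section VI concludes. The complete proofs are in the two appendices.

## II. Preliminaries

The vector of $n$ ones is $\mathbf 1$, its orthogonal complement is $\mathbf 1^\perp$, and $e_q$ is the $q$th coordinate vector. The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm. Vector inequalities are componentwise.

An undirected graph with weights $a_{ij}=a_{ji}\ge0$ has a symmetric Laplacian $L$, determined by
$$y^TLy=\sum_{i<j}a_{ij}(y_i-y_j)^2 .$$
If the graph is connected, this form vanishes only on multiples of $\mathbf 1$. Hence $L\mathbf 1=0$, and $L$ maps $\mathbf 1^\perp$ bijectively onto itself. Moreover, $L+A_0$ is positive definite for every nonzero, nonnegative diagonal matrix $A_0$.

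**Lemma 1** (Lyapunov equation [12, Theorem 4.6]). *If $H$ is Hurwitz, there is a symmetric positive definite $S$ with $H^TS+SH=-2I$.*

**Lemma 2** (LaSalle's principle [12, Theorem 4.4]). *Let $K$ be a compact, positively invariant set of a locally Lipschitz autonomous system. Let $E$ be continuously differentiable near $K$, with $\dot E\le0$ on $K$. Then every solution starting in $K$ approaches the largest invariant subset of $K\cap\{\dot E=0\}$.*

## III. Problem Formulation

Bus $i\in\{1,\dots,n\}$ has generation $P_{Gi}$ and constant load $P_{Di}$. These are collected in vectors $P_G$ and $P_D$. The dispatch problem is
$$
\begin{aligned}
&\text{minimize } \sum_{i=1}^n\left(a_iP_{Gi}^2+b_iP_{Gi}+c_i\right)\\
&\text{subject to } \mathbf 1^TP_G=\mathbf 1^TP_D,\qquad P_{Gi}^{\min}\le P_{Gi}\le P_{Gi}^{\max},
\end{aligned}\tag{1}
$$
where $a_i>0$ and $P_{Gi}^{\min}<P_{Gi}^{\max}$. Write $\underline a=\min_i a_i$. The assumptions are those of [1].

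**Assumption 1.** *The agents communicate over a connected undirected graph, with Laplacian $L$.*

**Assumption 2.** *Problem (1) has a feasible point.*

## IV. Main Results

### A. Convergence without Inequality Constraints

In the algorithm of [1], an arbitrary agent $q$ maintains the price $\lambda_0$. Agent $i$ maintains a price estimate $\lambda_i$, a mismatch estimate $z_i$, and an auxiliary variable $\theta_i$. In vector form,
$$\dot z=-(I+L)z-L\theta+P_D-P_G,\qquad \dot\theta=Lz,\tag{2a}$$
$$\dot\lambda_0=\delta m_0z_q,\qquad \dot\lambda=-(L+A_0)(\lambda-\lambda_0\mathbf 1).\tag{2b}$$
Here $\delta,m_0>0$ and $A_0=\operatorname{diag}\{a_{i0}\}$, where the leader weights $a_{i0}\ge0$ are not all zero. When the capacity limits are omitted, the generators follow
$$\dot P_{Gi}=-\delta k_i\,(2a_iP_{Gi}+b_i-\lambda_i),\qquad k_i>0.\tag{3}$$
The optimal generation and price are then determined by $2a_iP_{Gi}^*+b_i=\lambda_0^*$ and $\mathbf 1^TP_G^*=\mathbf 1^TP_D$.

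The mean of $\theta$ is constant and affects no other variable, so only the orthogonal projection $\theta_\perp$ of $\theta$ onto $\mathbf 1^\perp$ matters. The variable $\theta_1$ of [1] is $\theta_\perp$ written in an orthonormal basis. Let $\theta^*\in\mathbf 1^\perp$ solve $L\theta^*=P_D-P_G^*$, and put
$$\xi=(P_G,\lambda_0,\lambda,z,\theta_\perp),\qquad \xi^*=(P_G^*,\lambda_0^*,\lambda_0^*\mathbf 1,0,\theta^*).\tag{4}$$
Both theorems use the gain bound
$$\delta^*=\frac{2\underline a}{m_0g^2},\tag{5}$$
where the constant $g>0$, defined in Appendix A, depends only on $L$, $A_0$, and $q$.

**Theorem 1.** *Let Assumption 1 hold and let $0<\delta<\delta^*$. Under (2) and (3), $\xi$ converges exponentially to $\xi^*$ from every initial state.*

*Proof.* The proof is in Appendix A. □

### B. Convergence with Inequality Constraints

Now let $P_G^*$ be the minimizer of (1) with the limits included.

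**Assumption 3.** *Some generator $j$ satisfies $P_{Gj}^{\min}<P_{Gj}^*<P_{Gj}^{\max}$.*

Since the constraints are affine, there are Karush-Kuhn-Tucker multipliers $\lambda_0^*\in\mathbb R$ and $\alpha^*,\beta^*\ge0$ such that, for all $i$,
$$
\begin{gathered}
2a_iP_{Gi}^*+b_i-\lambda_0^*+\alpha_i^*-\beta_i^*=0,\\
\alpha_i^*(P_{Gi}^{\max}-P_{Gi}^*)=\beta_i^*(P_{Gi}^*-P_{Gi}^{\min})=0.
\end{gathered}\tag{6}
$$
Fix any such multipliers. Their uniqueness is not needed in the proof. It follows from Theorem 2, since a trajectory has only one limit.

The algorithm of [1] keeps (2) and replaces (3) by
$$\dot P_{Gi}=-\delta k_i\,(2a_iP_{Gi}+b_i-\lambda_i+\alpha_i-\beta_i),\tag{7a}$$
$$\dot\alpha_i=\delta m_{i1}\alpha_i(P_{Gi}-P_{Gi}^{\max}),\qquad
\dot\beta_i=\delta m_{i2}\beta_i(P_{Gi}^{\min}-P_{Gi}),\tag{7b}$$
with $m_{i1},m_{i2}>0$.

Define $\theta^*$ and $\xi^*$ as above, using the present $P_G^*$ and $\lambda_0^*$. Put $o=(\xi,\alpha,\beta)$ and $o^*=(\xi^*,\alpha^*,\beta^*)$. Let $\Omega$ be the set of states with $\alpha,\beta\ge0$ such that $\alpha_i>0$ whenever $\alpha_i^*>0$, and $\beta_i>0$ whenever $\beta_i^*>0$. It contains $o^*$ and every state with $\alpha,\beta>0$.

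**Theorem 2.** *Let Assumptions 1–3 hold and let $0<\delta<\delta^*$. Every solution of (2) and (7) starting in $\Omega$, in particular every solution with $\alpha(0),\beta(0)>0$, exists for all $t\ge0$ and converges to $o^*$. The convergence is uniform over compact subsets of $\Omega$, and $o^*$ is Lyapunov stable relative to $\Omega$.*

*Proof.* The proof is in Appendix B. □

**Remark 1.** Theorem 2 of [1] asserts that, for any $\Delta,\zeta>0$ and all $\delta$ below some $\delta^*(\Delta,\zeta)$, a solution with $\alpha(0),\beta(0)>0$ and $\|o(0)-o^*\|\le\Delta$ satisfies $\|o(t)-o^*\|\le\zeta$ after some time $T$. This follows from the theorem above, with the single bound (5) for all $\Delta$ and $\zeta$. The dependence of $T$ on the initial state is discussed in Section V.B.

**Remark 2.** In [1, Appendix B], the Lyapunov derivative of the reduced system is bounded above by minus a class $\mathcal K$ function of the full primal-dual error. However, that derivative does not involve $\lambda_0$. It tends to zero as $(P_G,\alpha,\beta)\to(P_G^*,\alpha^*,\beta^*)$ with $\lambda_0\ne\lambda_0^*$ fixed, so such a bound is not available. The present proof leaves no residual term and needs only a semidefinite derivative.

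**Remark 3.** Buses without a generator are modeled in [1] by $P_{Gi}\equiv0$. Provided there is at least one generator, both proofs cover this case. Set $P_{Gi}^*=0$ at these buses, and omit them from (3), (6), (7), the minimum defining $\underline a$, and the sums in the Lyapunov functions.

## V. Case Studies

The following two cases are treated analytically. They are not used in the proofs.

### A. Large Gain

Take $n=1$, $a_{10}=k_1=m_0=1$, and $a_1=1/2$. The matrices of Appendix A are
$$H=\begin{bmatrix}-1&-1\\0&-1\end{bmatrix},\quad
B=\begin{bmatrix}0\\-1\end{bmatrix},\quad
C=\begin{bmatrix}1&-1\end{bmatrix},\quad
S=\begin{bmatrix}1&-1/2\\-1/2&3/2\end{bmatrix}.$$
One may take $g^2=5$, which gives $\delta^*=1/5$.

The error dynamics of (2) and (3) have characteristic polynomial $s(s+1)^2(s+\delta)+\delta^2$. By Routh's criterion, it is Hurwitz exactly when $\delta^3+2\delta^2<2$, that is, for $\delta$ below about $0.839$. At $\delta=1$ it has two roots in the open right half-plane. If the load lies strictly between the capacity limits, the same linear system is the restriction of (2) and (7) to the subset $\alpha=\beta=0$ of $\Omega$. Thus (5) is conservative, but neither theorem holds without a gain restriction.

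### B. Small Initial Multipliers

If $\alpha^*=\beta^*=0$, then $\Omega\cap\{\|o-o^*\|\le\Delta\}$ is compact. By Theorem 2, one time $T$ then serves all the initial states in Remark 1.

Otherwise, $T$ must in general depend on the initial state. Suppose that $\alpha_i^*>0$, the case $\beta_i^*>0$ being symmetric, and take $\zeta<\alpha_i^*<\Delta$. Fix all other initial coordinates close to their optimal values, with positive multipliers, and let $\alpha_i(0)=s\downarrow0$.

The nonincreasing function $E$ in (15) starts at $O(\log(1/s))$. Hence $|P_{Gi}(t)-P_{Gi}^*|=O(\sqrt{\log(1/s)})$ uniformly in $t$. Since $P_{Gi}^*=P_{Gi}^{\max}$, equation (7b) gives, for each fixed $t$,
$$\alpha_i(t)\le s\exp\!\big(O(t\sqrt{\log(1/s)})\big)\longrightarrow0 .$$
Thus $\|o(t)-o^*\|>\zeta$ for small $s$, and no single $T$ serves the whole ball.

## VI. Conclusion

Both theorems of [1] follow from one change of the price variable, one completion of a square, and LaSalle's principle. Under the original assumptions, practical stability improves to exact convergence. The gain bound is independent of the initial state, the loads, the capacity limits, and the gains $k_i,m_{i1},m_{i2}$. The extensions sketched in [1] to general convex problems and to line flow constraints are separate statements and are not treated here.

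## Appendix A: Proof of Theorem 1

*Proof.* Put
$$\varepsilon=\delta m_0,\qquad p=P_G-P_G^*,\qquad u=\theta_\perp-\theta^*,\qquad w=(\lambda-\lambda_0\mathbf 1)/\varepsilon .$$
So that the calculation also serves Theorem 2, write the generator equation with an input $v$:
$$\dot p_i=-\delta k_i\big(2a_ip_i-(\lambda_i-\lambda_0^*)+v_i\big).\tag{8}$$
Equation (3) is the case $v=0$. The derivation of (14) below uses only (2), (8), and $L\theta^*=P_D-P_G^*$.

*The estimators.* By (2),
$$\dot w=-(L+A_0)w-z_q\mathbf 1,\qquad \dot z=-(I+L)z-Lu-p,\qquad \dot u=Lz.\tag{9}$$
Write this as $\dot x=Hx+Bp$, where $x=(w,z,u)$ and $u\in\mathbf 1^\perp$ is expressed in orthonormal coordinates. Neither $H$ nor $B$ depends on $\delta$.

The matrix $H$ is Hurwitz. Indeed, it is block triangular, and its $w$-block $-(L+A_0)$ is negative definite. In an eigenbasis of $L$, its $(z,u)$-block splits into the scalar $-1$, for the eigenvector $\mathbf 1$, and the blocks
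$$\begin{bmatrix}-1-\ell&-\ell\\ \ell&0\end{bmatrix}$$
for the eigenvalues $\ell>0$. Each of these has negative trace and positive determinant. Let $S$ be given by Lemma 1.

*The corrected price.* Let $r\in\mathbf 1^\perp$ solve $Lr=e_q-\frac1n\mathbf 1$, and define
$$\mu=\lambda_0-\lambda_0^*+\varepsilon\left(\tfrac1n\mathbf 1^Tz-r^Tu\right).\tag{10}$$
The map $\xi-\xi^*\mapsto(p,\mu,x)$ is linear and invertible. By (2b) and (9),
$$\dot\mu=\varepsilon z_q-\tfrac{\varepsilon}{n}\mathbf 1^T(z+p)-\varepsilon\left(z_q-\tfrac1n\mathbf 1^Tz\right)=-\tfrac{\varepsilon}{n}\mathbf 1^Tp.\tag{11}$$
Moreover, $\lambda-\lambda_0^*\mathbf 1=\mu\mathbf 1+\varepsilon Cx$, where $Cx=w+(r^Tu-\frac1n\mathbf 1^Tz)\mathbf 1$. Hence (8) becomes
$$\dot p_i=-\delta k_i\big(2a_ip_i-\mu-\varepsilon(Cx)_i+v_i\big).\tag{12}$$

*The dissipation inequality.* Fix $g>0$ with $g\ge\|SB+\frac12C^T\|$. This matrix depends only on $L$, $A_0$, and $q$. By (5), the condition $\delta<\delta^*$ means that $\kappa:=2\underline a-\varepsilon g^2>0$. Consider the positive definite quadratic form
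$$V=\sum_i\frac{p_i^2}{2\delta k_i}+\frac{n\mu^2}{2\varepsilon}+\varepsilon x^TSx.\tag{13}$$
In its derivative, the terms $\pm\mu\mathbf 1^Tp$ from (11) and (12) cancel. Using $2g\|x\|\|p\|\le\|x\|^2+g^2\|p\|^2$ gives
$$
\begin{aligned}
\dot V&=-2\sum_i a_ip_i^2-2\varepsilon\|x\|^2+2\varepsilon x^T\left(SB+\tfrac12C^T\right)p-p^Tv\\
&\le-\kappa\|p\|^2-\varepsilon\|x\|^2-p^Tv.
\end{aligned}\tag{14}
$$

Now take $v=0$. The sublevel sets of $V$ are compact and positively invariant. On a trajectory along which $\dot V=0$, we have $p\equiv0$ and $x\equiv0$, and (12) then gives $\mu\equiv0$. By Lemma 2, $(p,\mu,x)\to0$ from every initial state. The system is linear and time-invariant, so the convergence is exponential. □

## Appendix B: Proof of Theorem 2

*Proof.* Put $\tilde\alpha=\alpha-\alpha^*$ and $\tilde\beta=\beta-\beta^*$. By (6), equation (7a) is (8) with $v=\tilde\alpha-\tilde\beta$. Hence (12) and (14) hold with this $v$.

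*The Lyapunov function.* Define $h(s,s^*)=s-s^*-s^*\log(s/s^*)$ for $s,s^*>0$, and $h(s,0)=s$. In both cases $s\,\partial_sh=s-s^*$. Let
$$E=V+\sum_i\left(\frac{h(\alpha_i,\alpha_i^*)}{\delta m_{i1}}+\frac{h(\beta_i,\beta_i^*)}{\delta m_{i2}}\right).\tag{15}$$
On the range of $s$ allowed by $\Omega$, the function $h(\cdot,s^*)$ is nonnegative and vanishes only at $s^*$. It tends to infinity as $s\to\infty$, and also as $s\downarrow0$ if $s^*>0$. Thus $E$ is smooth near $\Omega$, is positive on $\Omega\setminus\{o^*\}$, vanishes at $o^*$, and has compact sublevel sets in $\Omega$.

By (7b) and the second line of (6), the derivative of the $i$th summand in (15) is
$$
\tilde\alpha_i(P_{Gi}-P_{Gi}^{\max})+\tilde\beta_i(P_{Gi}^{\min}-P_{Gi})
=p_iv_i-\alpha_i(P_{Gi}^{\max}-P_{Gi}^*)-\beta_i(P_{Gi}^*-P_{Gi}^{\min}).
$$
Adding these identities to (14) cancels $p^Tv$. Therefore, on $\Omega$,
$$\dot E\le-\kappa\|p\|^2-\varepsilon\|x\|^2-\sum_i\Big[\alpha_i(P_{Gi}^{\max}-P_{Gi}^*)+\beta_i(P_{Gi}^*-P_{Gi}^{\min})\Big]\le0.\tag{16}$$
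By (7b), each multiplier is its initial value times an exponential, so solutions starting in $\Omega$ remain there. By (16), they remain in a compact sublevel set of $E$, and hence exist for all $t\ge0$.

*Convergence.* Consider a trajectory in $\Omega$ along which $\dot E=0$. By (16), $p\equiv0$ and $x\equiv0$, so (12) gives
$$\mu=\tilde\alpha_i-\tilde\beta_i\qquad\text{for every } i.$$
If a capacity constraint is slack at $P_G^*$, its multiplier is zero by (16), and its optimal multiplier is zero by (6). Both constraints of generator $j$ in Assumption 3 are slack, so $\mu=0$. Thus $\tilde\alpha_i=\tilde\beta_i$ for every $i$. Each generator has at least one slack constraint, because $P_{Gi}^{\min}<P_{Gi}^{\max}$, so this common value is zero. The trajectory is therefore constantly $o^*$, and Lemma 2 gives $o(t)\to o^*$ from every point of $\Omega$.

*Stability and uniformity.* Fix $\zeta>0$. Since $E$ has compact sublevel sets in $\Omega$ and vanishes there only at $o^*$, there is $\eta>0$ such that $N=\{o\in\Omega:E(o)<\eta\}$ lies within distance $\zeta$ of $o^*$. The set $N$ is a positively invariant neighborhood of $o^*$ in $\Omega$, which proves stability. The sets $\{o(0)\in\Omega:o(t)\in N\}$ are open in $\Omega$, increase with $t$, and cover $\Omega$. Any compact subset of $\Omega$ therefore lies in one of them, which proves uniform convergence. □
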